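\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\title{Robustness of ANCOVA in randomised trials with many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\etal}{\textit{et al}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
With a fixed number of covariates, the model based ANCOVA standard error survives arbitrary misspecification under 1:1 randomisation, and Bartlett showed that this fails for other ratios. We let the number of covariates be proportional to the number of patients. We assume independent outcomes with moment and non-degeneracy conditions, but no regression model. ANCOVA then estimates a leverage weighted treatment effect, and we find the exact worst case coverage of its model based interval. Under simple randomisation, it is asymptotically valid for this effect over all designs with leverages at most $h$ if and only if the ratio is 1:1 and $h\le 1/2$. For the ordinary average treatment effect we use a leave-one-out form of ANCOVA with a closed form variance estimator. For any ratio, with leverages bounded away from one, its interval is asymptotically conservative given the covariates, and asymptotically exact for the population effect under random sampling. Under simple randomisation, no interval that is uniformly valid given the covariates can be asymptotically shorter throughout the classical normal model. The coverage results extend to stratified randomisation with a fixed number of strata. Conservative coverage extends to permuted blocks with any number of strata, under a leverage condition on pairs of blocks.
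\end{abstract}

\section{Introduction}
Wang \etal\ \cite{wang2019} showed that the standard error which software reports for ANCOVA can be trusted in a 1:1 randomised trial, however wrong the linear model is; see also \cite{freedman,lin}. Bartlett \cite{bartlett} showed that this is special to 1:1 randomisation, recommended the sandwich estimator otherwise, and pointed to stratified randomisation as an open problem. That problem has since been solved \cite{wang2023,ye}, and the validity of regression standard errors under random assignment has been placed in a general framework \cite{ding}. All of these results keep the number of covariates $k$ fixed as the sample size $n$ grows. The FDA guidance \cite{fda} singles out large $k$ as less well understood, and simulations show that the usual standard errors can then be too small \cite{alene}.

Several papers let $k$ grow. Cattaneo \etal\ \cite{cjn} and Jiang \etal\ \cite{jiang} allow $k$ proportional to $n$ when the linear model is approximately correct. Without a model, Lei and Ding \cite{leiding} identified and corrected a bias due to leverage, for $k$ of smaller order than $n$, and Gu \etal\ \cite{gu} treat stratified trials with $k=o(n)$. Lu \etal\ \cite{lu} and Zhao \etal\ \cite{zhao} reach $k$ proportional to $n$ for fixed potential outcomes under complete randomisation, using debiased estimators and conservative variance estimators. To our knowledge this leaves three questions open when $k$ is proportional to $n$ and the model is arbitrarily wrong. When is the default analysis still valid? Is there a full-sample analysis with asymptotically exact coverage for the population effect, for any randomisation ratio and under stratification? How short can a valid interval be?

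In this article we answer these questions under moment and leverage conditions. Our point estimator is a ratio form of the leave-one-out estimators of Wu and Gagnon-Bartsch \cite{loop} and Abadie \etal\ \cite{loora}. Its variance involves covariances between patients, which were identified in \cite{loop} and judged negligible in practice. With many covariates they can be of leading order. We estimate them without bias in closed form, using weights of the kind introduced for many instruments by Mikusheva and Sun \cite{ms}.

\section{Model based ANCOVA variance estimation with many covariates}
Patient $i$ has covariates $\mathbf W_i\in\mathbb R^k$, treatment indicator $A_i$ and outcome $Y_i=Y_i(A_i)$. Except in Theorem 3, the covariates are fixed. The pairs $(Y_i(0),Y_i(1))$ are independent of each other and of the assignments. Their distributions are otherwise arbitrary, so fixed potential outcomes are included. Until Section 4 randomisation is simple, meaning that the $A_i$ are independent with $P(A_i=1)=\pi\in(0,1)$. Everything except $\pi$ may change with $n$. Write
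\[
q=\pi(1-\pi),\qquad \gamma=\frac{1-2\pi}{\sqrt q},\qquad \varrho=\frac{\max(\pi,1-\pi)}{\min(\pi,1-\pi)},
\]
and
\begin{align*}
\tau_i&=EY_i(1)-EY_i(0), & \sigma_i^2&=\pi\Var\, Y_i(1)+(1-\pi)\Var\, Y_i(0),\\
\mu_i&=\pi EY_i(1)+(1-\pi)EY_i(0), & \tilde\sigma_i^2&=(1-\pi)\Var\, Y_i(1)+\pi\Var\, Y_i(0).
\end{align*}
The average treatment effect given the covariates is $\Delta_n=n^{-1}\sum_i\tau_i$.

Let $X$ have rows $(1,\mathbf W_i^T)$ and full column rank. Put $M=I-X(X^TX)^{-1}X^T$ and $m_i=M_{ii}$, so that $h_i=1-m_i$ is the leverage of patient $i$. Our moment condition says that no single patient dominates:
\begin{itemize}
\item[(L)] The numbers $(M\mu)_i^2+\tau_i^2+\max_a[E\{Y_i(a)-EY_i(a)\}^4]^{1/2}$ have sum $O(n)$ and maximum $o(n)$.
\end{itemize}
It allows the misspecification $\|M\mu\|^2$ and the heterogeneity $\sum_i(\tau_i-\Delta_n)^2$ both to be of order $n$. We call a variance estimator \emph{non-degenerate} if, for some $c>0$, it exceeds $c/n$ with probability tending to one. In each theorem below this is automatic if the $\sigma_i^2$ are bounded away from zero. The interval for an estimator is the estimate plus or minus $z=\Phi^{-1}(1-\alpha/2)$ standard errors.

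The ANCOVA estimator is $\hat\Delta^{ancova}=A^TMY/A^TMA$. Its model based variance estimator is $RSS/\{(n-k-2)A^TMA\}$, where $RSS$ is the residual sum of squares. It turns out to estimate
\[
\Delta_h=\frac{\sum_i m_i\tau_i}{\sum_i m_i}.
\]
With $d_i=\sqrt q(\tau_i-\Delta_h)$, define
\begin{align*}
U&=\|M\mu\|^2+\sum_i m_i(d_i^2+\sigma_i^2),\\
V&=\sum_i\{(M\mu)_i+\gamma m_id_i\}^2+\sum_{i<j}M_{ij}^2(d_i+d_j)^2+\sum_i m_i(m_i\tilde\sigma_i^2+h_i\sigma_i^2).
\end{align*}
Up to a common factor, these are the model based and the true asymptotic variance. Finally, let $\lambda_0(h)$ be the larger root of $(\lambda-1)(\lambda-2h)=\gamma^2(1-h)\lambda$, and put
\[
\lambda(h)=\max\{\lambda_0(h),\ h+\varrho(1-h)\}.
\]
Proofs of all the theorems are in the Supporting Information.

\begin{thm}
Suppose (L) holds, $\limsup k/n<1$, and the model based variance estimator is non-degenerate.
\begin{itemize}
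\item[(a)] The model based interval covers $\Delta_h$ with probability $2\Phi(z\sqrt{U/V})-1+o(1)$, where $U/0=\infty$.
\item[(b)] $V/U\le\max_i\lambda(h_i)\le\max(2,\varrho)$.
\item[(c)] For each $h\in[0,1)$ there is a sequence of trials satisfying the assumptions in which the leverages are equal and tend to $h$, $\Delta_h=\Delta_n=0$, and $V/U\to\lambda(h)$.
\end{itemize}
\end{thm}

If $\pi=1/2$ then $\lambda(h)=\max(1,2h)$, and otherwise $\lambda(h)>1$ for every $h$. So for $0<h<1$, the model based interval is asymptotically valid for $\Delta_h$ in all such trials with leverages at most $h$ exactly when $\pi=1/2$ and $h\le1/2$. The threshold comes from diagonal dominance of the matrix $(M_{ij}^2)$, which is used for a different purpose in \cite{cjn}. For ratios up to 2:1, the asymptotic non-coverage of a nominal 95\% interval never exceeds 16.6\%. When the leverages vanish and the effects are constant, $V$ differs from $U$ only in having $\tilde\sigma_i^2$ in place of $\sigma_i^2$. This is Bartlett's interchange of $\pi$ and $1-\pi$.

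The sandwich estimator no longer provides a consistent alternative. Suppose we adjust for centres of three patients each, and the outcomes are normal with mean zero and a variance that depends only on the arm. The true variance and the HC0, HC1, HC2 and HC3 estimators are then asymptotically in the proportions
\begin{equation}\label{hc}
\frac{2\tilde\sigma^2+\sigma^2}{\tilde\sigma^2+\sigma^2}\ :\ 1\ :\ \frac32\ :\ \frac32\ :\ \frac94 .
\end{equation}
The first three estimators are too small when the smaller arm is the more variable. HC3 is 50\% too large when the model is correct.

There is also a bias, of the kind found in \cite{leiding}. With $\bar h$ the mean leverage,
\[
\Delta_h-\Delta_n=-\frac{\sum_i(h_i-\bar h)\tau_i}{n-k-1}.
\]
Under (L) this is $o(n^{-1/2})$ if $\sum_i(h_i-\bar h)^2\to0$. If instead that sum diverges, take $\mu=0$, standard normal errors, and $\tau_i\propto h_i-\bar h$ with $\|\tau\|^2=n$. Then (L) holds, and the coverage of $\Delta_n$ tends to zero for any standard error of order $n^{-1/2}$, even when $\pi=1/2$.

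\section{Leave-one-out ANCOVA and its variance}
We now allow a penalty on the covariate coefficients, so that $k$ may exceed $n$. Define the symmetric matrix $M$ by
\begin{equation}\label{pen}
y^TMy=\min_{\beta_0,\beta}\Big\{\sum_i(y_i-\beta_0-\beta^T\mathbf W_i)^2+\beta^T\Gamma\beta\Big\},
\end{equation}
where $\Gamma$ is a prespecified non-random positive semidefinite matrix. Ordinary least squares is the case $\Gamma=0$. We define $m_i$, $h_i$ and (L) from this $M$.

The numbers $\tilde Y_i=(MY)_i/m_i$ and $\tilde A_i=(MA)_i/m_i$ are the errors in predicting $Y_i$ and $A_i$ from regressions fitted to the other patients. Put
\[
Z_i=\frac{A_i-\pi}{q},\qquad u_i(\delta)=Z_i(\tilde Y_i-\delta\tilde A_i),\qquad D=\sum_iZ_i\tilde A_i,
\]
\begin{equation}\label{Q}
Q(\delta)=\sum_iu_i(\delta)^2+\sum_{i\ne j}\frac{M_{ij}^2}{m_im_j+M_{ij}^2}\,u_i(\delta)u_j(\delta).
\end{equation}
The estimator and its variance estimator are
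\[
\hat\Delta^{loo}=\frac{\sum_iZ_i\tilde Y_i}{D},\qquad \widehat{\Var}(\hat\Delta^{loo})=\frac{Q(\hat\Delta^{loo})}{D^2}.
\]
If $\Gamma=0$ and the leverages are equal, $\hat\Delta^{loo}$ is the ANCOVA estimator. Part (a) of the next theorem is an analogue of Neyman's identity for the unadjusted variance estimator.

\begin{thm}
(a) For any $n$, $k$, $\pi$ and $\delta$, if all $m_i>0$ and the outcomes have finite variances, then $Eu_i(\delta)=\tau_i-\delta$ and
\[
EQ(\delta)=\Var\Big\{\sum_iu_i(\delta)\Big\}+\sum_i(\tau_i-\delta)^2 .
\]
(b) Suppose (L) holds, $\max_ih_i\le h^*$ for a constant $h^*<1$, and $\widehat{\Var}(\hat\Delta^{loo})$ is non-degenerate. Then the leave-one-out interval covers $\Delta_n$ with probability at least $1-\alpha+o(1)$. The coverage tends to $1-\alpha$ if $\sum_i(\tau_i-\Delta_n)^2=o(n)$.
\end{thm}

In the setting of \cite{wang2019,bartlett}, patients are sampled from a population and the target is $\Delta=E\{Y(1)-Y(0)\}$. At $\delta=\Delta$, the expected excess in part (a) is precisely the variance contributed by sampling the covariates. The interval is then no longer conservative. In the next theorem $\mu_i$ and $\tau_i$ are defined conditionally on $\mathbf W_i$.

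\begin{thm}
Let $(\mathbf W_i,Y_i(0),Y_i(1))$ be i.i.d.\ from a distribution which may depend on $n$, with $Y(0)^4$ and $Y(1)^4$ uniformly integrable. Suppose that $P(\max_ih_i>h^*)=o(1/n)$ for a constant $h^*<1$, that $\max_i|(M\mu)_i|=o_P(\sqrt n)$, and that $\widehat{\Var}(\hat\Delta^{loo})$ is non-degenerate. Then
\[
\frac{\hat\Delta^{loo}-\Delta}{\widehat{\Var}(\hat\Delta^{loo})^{1/2}}\xrightarrow{d}N(0,1).
\]
\end{thm}

The leverage condition holds for least squares with normal covariates and $\limsup k/n<1$. For uniformly bounded covariates it can be enforced, whatever their number and distribution, by taking $\Gamma=kI$. Indeed, keeping only two patients in \eqref{pen} gives $m_i\ge(2+\|\mathbf W_i-\mathbf W_j\|^2/k)^{-1}$.

The second sum in \eqref{Q} cannot in general be dropped. Given the covariates, its expectation is $\sum_{i\ne j}M_{ij}^2(\tau_i-\delta)(\tau_j-\delta)/(m_im_j)$. Suppose separate least squares regressions are fitted in two subgroups, with $\tau_i-\delta=1$ in one and $-1$ in the other. This expectation is then at least $\sum_im_ih_i\ge(1-h^*)(k+1)$.

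We next show that the interval cannot be uniformly shortened. For fixed $\sigma>0$, let $P_{\beta,\tau}$ denote the model $Y_i(a)=(X\beta)_i+\tau_i(a-\pi)+\epsilon_i$ with independent $N(0,\sigma^2)$ errors. Put
\[
v_n=\frac{\sigma^2}{q\,n^2}\sum_i\frac1{1-h_i}.
\]

\begin{thm}
Let $\Gamma=0$, and take any sequence of designs with $\max_ih_i\le h^*<1$. Call a sequence of intervals $I_n$, which may depend on $\sigma$, valid if
\[
\liminf_n\ \inf_{\beta,\ \max_i|\tau_i|\le1}P_{\beta,\tau}(\Delta_n\in I_n)\ge1-\alpha .
\]
The leave-one-out interval is valid, and under $P_{\beta,0}$ its length is $2z\sqrt{v_n}\{1+o_P(1)\}$, uniformly in $\beta$. For $z'<z$, no valid sequence satisfies $\inf_\beta P_{\beta,0}(|I_n|\le2z'\sqrt{v_n})\to1$.
\end{thm}

In this model the asymptotic variance of ANCOVA at $\tau=0$ is $\sigma^2/(q\sum_im_i)$. The price of allowing for heterogeneous effects is therefore a variance ratio equal to the arithmetic mean of the $1-h_i$ divided by their harmonic mean.

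\section{Stratified randomisation}
We consider two schemes. The first has a few large strata.
\begin{itemize}
\item[(S)] There is a fixed number of strata, of sizes $n_s$ with $\liminf n_s/n>0$. Independently in each, a uniformly random subset of size $n_{s1}=\pi n_s+o(\sqrt n)$ is treated.
\end{itemize}
In the setting of Theorem 3 we take the stratum to be a function of $\mathbf W$, with probabilities bounded away from zero. There we allow any scheme which uses only the stratum labels and has $n_{s1}-\pi n_s=o_P(\sqrt n)$, such as stratified permuted blocks. We replace $Q$ by
\[
Q^{st}(\delta)=Q(\delta)-\sum_s\frac q{n_s}\Big\{\sum_{i\in s}Z_iu_i(\delta)\Big\}^2 .
\]
The correction has the same form as for fixed $k$ \cite{wang2023}.

The second scheme covers permuted blocks in any number of strata, including incomplete blocks and matched pairs.
\begin{itemize}
\item[(B)] Patients are divided into blocks $g$ of bounded size, which are randomised independently with $P(A_i=1)=\pi$. For some $c>0$, each principal submatrix of $M$ indexed by the union of two blocks has smallest eigenvalue at least $c$.
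\end{itemize}
Under (B) we compute $\tilde Y_i$ and $\tilde A_i$ leaving out the whole block containing $i$, and define $u_i$, $D$ and $\hat\Delta^{loo}$ from them as before. Let $u_g=\sum_{i\in g}u_i(\delta)$, and let $u_g^{(g')}$ be the same quantity when block $g'$ is also left out of the fit. We replace $Q$ by
\[
Q^{bl}(\delta)=\sum_gu_g^2+\sum_{g\ne g'}\big(u_g-u_g^{(g')}\big)\big(u_{g'}-u_{g'}^{(g)}\big).
\]

\begin{thm}
(a) Under (S), Theorems 2(b) and 3 hold with $Q^{st}$ in place of $Q$. Theorem 1(a) holds with $V$ replaced by a number no larger than $V$.

(b) Under (B), Theorem 2(b) holds with $Q^{bl}$ in place of $Q$. For every $n$ and $\delta$, if the outcomes have finite variances,
\[
EQ^{bl}(\delta)=\Var\Big(\sum_gu_g\Big)+\sum_g\Big\{\sum_{i\in g}(\tau_i-\delta)\Big\}^2 .
\]
\end{thm}

\section{Discussion}
Under our moment conditions, 1:1 randomisation protects the model based ANCOVA standard error until the leverages reach one half. The protection applies to a leverage weighted effect, which can differ materially from the average effect when both leverages and effects vary. With many covariates, moving to a sandwich estimator neither removes this bias nor gives a consistent variance in general. Provided the leverages stay away from one, leave-one-out ANCOVA with \eqref{Q} deals with both problems for any randomisation ratio, and it needs only the matrix $M$.

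The coverage results are asymptotic, and we have not studied small samples, in which the variance estimators are not guaranteed to be positive. Theorem 4 concerns the worst case over the covariate coefficients in the classical model. A penalty may give shorter intervals when the coefficients are small, and interactions may do so when the slopes differ between the arms. We have not covered penalties tuned on the outcomes, minimisation, or exact population coverage with a growing number of strata.

\section*{Supporting Information}
We write $C$ for constants which do not depend on $n$, and $\|\cdot\|_4$ for the $L^4$ norm of a random variable. We use the Efron--Stein inequality \cite[Theorem 3.1]{blm}: if $F$ is a function of independent variables, then $\Var\,F\le\sum_lE(F-F_l)^2$. Here $F_l$ may be $F$ with the $l$th variable resampled, or any function of the other variables. From \eqref{pen}, $0\preceq M\preceq I$ and $M1=0$, and so $\sum_jM_{ij}^2\le m_i$, with equality when $\Gamma=0$.

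Put $e_i=(A_i-\pi)/\sqrt q$, which has mean zero and satisfies $e_i^2=1+\gamma e_i$. For any $\delta$,
\[
Y_i-\delta A_i=\mu_i-\delta\pi+\xi_i,\qquad \xi_i=d_ie_i+\varepsilon_i,\qquad d_i=\sqrt q(\tau_i-\delta),
\]
where $\varepsilon_i=Y_i-E(Y_i|A_i)$. For a matrix $B$ with $B1=0$, write
\[
b=B\mu,\qquad r=B(Y-\delta A)=b+B\xi,\qquad N=e^Tr,\qquad a_i=b_i+\gamma B_{ii}d_i .
\]
Then
\[
N=\sum_iB_{ii}d_i+\sum_ia_ie_i+\sum_{i<j}(B_{ij}d_j+B_{ji}d_i)e_ie_j+\sum_j(B^Te)_j\varepsilon_j .
\]
Under simple randomisation the random terms have mean zero and are uncorrelated. Since $E\varepsilon_j^2=\sigma_j^2$ and $E(e_j^2\varepsilon_j^2)=\tilde\sigma_j^2$,
\begin{equation}\label{var}
\Var\,N=\|a\|^2+\sum_{i<j}(B_{ij}d_j+B_{ji}d_i)^2+\sum_j\Big(B_{jj}^2\tilde\sigma_j^2+\sigma_j^2\sum_{i\ne j}B_{ij}^2\Big).
\end{equation}
In the following lemma, simple randomisation is the case of blocks of size one.

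\begin{lem}
Let the patients form independent blocks of bounded size, and let $\xi_i$ be any mean zero function of patient $i$'s data. Let $B$ be any non-random matrix with bounded operator norm and $b$ any non-random vector. Suppose the numbers $b_i^2+\|\xi_i\|_4^2$ have sum $O(n)$ and maximum $o(n)$. Put $r=b+B\xi$ and $N=e^Tr$.
\begin{itemize}
\item[(a)] $\Var\,N=O(n)$, and for each real $t$,
\[
E\exp\{\mathrm it(N-EN)/\sqrt n\}=\exp\{-t^2\Var(N)/(2n)\}+o(1).
\]
\item[(b)] Let $K=\sum_{g,g'}K^{gg'}$, where $K^{gg'}$ is symmetric, is supported on $g\cup g'$ and depends only on the assignments there. Suppose $\|K^{gg'}\|\le k_{gg'}$ for a non-random symmetric array with bounded row sums. Then $\|K\|\le C$ and $\Var(r^TKr)=o(n^2)$.
\end{itemize}
\end{lem}

\subsection*{Proof of Lemma 1}
Put $\kappa_i^2=b_i^2+\|\xi_i\|_4^2+\sum_jB_{ij}^2\|\xi_j\|_4^2$. The rows and columns of $B$ have bounded Euclidean norms, so $\sum_i\kappa_i^2=O(n)$ and $\max_i\kappa_i^2=o(n)$. Independent centred variables satisfy $\|\sum_gX_g\|_4^2\le\sqrt3\sum_g\|X_g\|_4^2$. Hence $\|r_i\|_4\le C\kappa_i$, and
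\begin{equation}\label{mom}
\sum_iE(r_i^4+\xi_i^4)=o(n^2),\qquad E\|r\|^4=O(n^2).
\end{equation}

(a) Let $f_g$ be $e_g^Tb_g+e_g^TB_{gg}\xi_g$ minus its mean, so that
\begin{equation}\label{hoef}
N-EN=\sum_gf_g+\sum_{g\ne g'}e_g^TB_{gg'}\xi_{g'} .
\end{equation}
Terms involving different sets of blocks are orthogonal, which gives $\Var\,N\le C\sum_i\kappa_i^2$.

Following Lindeberg, replace the vectors $(f_g,e_g,\xi_g)$ one at a time by independent centred normal vectors with the same covariances. Expression \eqref{hoef} is affine in each vector, and its variance is unchanged. At every stage the terms involving block $g$ have a sum with $L^4$ norm at most $C\sum_{i\in g}\kappa_i$. By Taylor's theorem the characteristic function changes in total by at most $C|t|^3n^{-3/2}\sum_i\kappa_i^3=o(1)$.

After replacement, \eqref{hoef} is a linear form plus a centred quadratic form in independent standard normals. The quadratic form has operator norm at most $C\max_i\kappa_i=o(\sqrt n)$. After rotating and dividing by $\sqrt n$ we obtain $\sum_l\{\alpha_lG_l+\theta_l(G_l^2-1)\}$, with $G_l$ independent standard normals and $\max_l|\theta_l|\to0$. Its log characteristic function is
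\[
\sum_l\Big\{-\tfrac12\log(1-2\mathrm it\theta_l)-\mathrm it\theta_l-\frac{t^2\alpha_l^2}{2(1-2\mathrm it\theta_l)}\Big\}=-\frac{t^2}2\sum_l(\alpha_l^2+2\theta_l^2)+o(1).
\]
The last sum is $\Var(N)/n$, which proves (a).

(b) We have $|x^TKx|\le\sum_{g,g'}k_{gg'}(\|x_g\|^2+\|x_{g'}\|^2)\le C\|x\|^2$. Resample block $l$, mark the new values with primes, and put $\eta_l=\xi_l'-\xi_l$. Then
\[
r'^TK'r'-r^TKr=r'^T(K'-K)r'+2\eta_l^T(B^TKr)_l+O(\|\eta_l\|^2).
\]
We sum the second moment of each term over $l$. The first term is bounded by $C\sum_gk_{lg}(\|r_l'\|^2+\|r_g'\|^2)$, so by Cauchy--Schwarz it contributes at most $C\sum_iEr_i^4$. The second contributes at most
\[
CE\big(\max_l\|\eta_l\|^2\,\|r\|^2\big)\le C\Big(\sum_iE\xi_i^4\Big)^{1/2}\big(E\|r\|^4\big)^{1/2}.
\]
The third contributes at most $C\sum_iE\xi_i^4$. All are $o(n^2)$ by \eqref{mom}, and Efron--Stein completes the proof.

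\subsection*{Proof of Theorem 1}
(a) Take $B=M$ and $\delta=\Delta_h$, which is bounded by (L) because $\sum_im_i=n-k-1$ is of order $n$. Then Lemma 1 applies. We have $EN=\sum_im_id_i=0$ and $E\|r\|^2=U$. Since $\sum_{i\ne j}M_{ij}^2=m_jh_j$ for each $j$, \eqref{var} gives $\Var\,N=V$. The studentised value of $\hat\Delta^{ancova}-\Delta_h$ is
\[
T=\frac N{\{RSS\cdot e^TMe/(n-k-2)\}^{1/2}},\qquad RSS=\|r\|^2-\frac{N^2}{e^TMe}.
\]
Lemma 1(a) with $b=0$ and $\xi=e$ gives $e^TMe=n-k-1+O_P(\sqrt n)$. Lemma 1(b) with $K=I$ then gives $RSS=U+o_P(n)$, so non-degeneracy is equivalent to $\liminf U/n>0$. Thus $T=N/\sqrt U+o_P(1)$. The result follows from Lemma 1(a) along subsequences on which $U/n$ and $V/n$ converge.

(b) Since $(d_i+d_j)^2\le2d_i^2+2d_j^2$, the first two terms of $V$ total at most
\[
\sum_i\{(b_i+\gamma m_id_i)^2+2h_im_id_i^2\}.
\]
The $i$th summand is a quadratic form in $(b_i,\sqrt{m_i}\,d_i)$ with matrix
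\begin{equation}\label{mat}
\begin{pmatrix}1&\gamma\sqrt{m_i}\\ \gamma\sqrt{m_i}&\gamma^2m_i+2h_i\end{pmatrix}.
\end{equation}
Its larger eigenvalue is $\lambda_0(h_i)$, so the summand is at most $\lambda_0(h_i)(b_i^2+m_id_i^2)$. Since $\tilde\sigma_i^2\le\varrho\sigma_i^2$, the last term of $V$ is at most $\sum_i(h_i+\varrho m_i)m_i\sigma_i^2$. This proves the first inequality.

The polynomial defining $\lambda_0(h)$ can be written as $(1-h)\lambda(\lambda-1-\gamma^2)+h(\lambda-1)(\lambda-2)$, which is positive for $\lambda>\max(2,1+\gamma^2)$. Since $1+\gamma^2=\varrho-1+1/\varrho\le\varrho$, the second inequality follows.

(c) Take two groups of $n/2$ patients, and let $\zeta$ be a primitive $(n/2)$th root of unity. For each group and each $j=1,\dots,J$, where $4J<n$, use two covariates. They equal the real and imaginary parts of $\zeta^{jl}$ for the $l$th patient of that group, and zero in the other group. These columns are orthogonal to each other and to both group indicators. Every leverage therefore equals $h_1=(4J+1)/n$, and we choose $J$ so that this tends to $h$. Also $M_{ij}=-1/n$ for patients in different groups. If $\chi$ is $1$ in one group and $-1$ in the other, then $M\chi=\chi$.

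Take non-random potential outcomes with $\mu=x\chi$ and $\tau=y\chi/\sqrt{qm_1}$. Then $\Delta_h=\Delta_n=0$, and
\[
U=n(x^2+y^2),\qquad V=n\{(x+\gamma\sqrt{m_1}\,y)^2+2h_1y^2\}-y^2/m_1 .
\]
Choosing $(x,y)$ as a leading unit eigenvector of \eqref{mat} gives $V/U\to\lambda_0(h)$. Alternatively, take standard normal outcomes in the smaller arm (either arm if $\pi=1/2$) and zero outcomes in the other. Then $\tilde\sigma_i^2=\varrho\sigma_i^2$ and $V/U\to h+\varrho(1-h)$. Both sequences satisfy the assumptions, which proves (c).

To verify \eqref{hc}, note that in that example $m_i=2/3$ and $\sum_jM_{ij}^4=2/9$. Thus $V/n=\frac29(2\tilde\sigma^2+\sigma^2)$, while
\[
E\{(Me)_i^2r_i^2\}=m_i^2\sigma^2+(\tilde\sigma^2-\sigma^2)\sum_jM_{ij}^4=\tfrac29(\tilde\sigma^2+\sigma^2).
\]
HC0 estimates $V$ by $\sum_i(Me)_i^2r_i^2+o_P(n)$, to which the law of large numbers over centres applies. HC1, HC2 and HC3 multiply its terms by factors tending uniformly to $3/2$, $3/2$ and $9/4$.

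\subsection*{Proof of Theorem 2}
(a) Take $B=\diag(1/m_i)M$. Then $B_{ii}=1$ and $\sqrt q\,u_i(\delta)=e_ir_i$, which has mean $E(e_i\xi_i)=d_i$. For $i\ne j$ write
\[
r_i=R_i+\xi_i+B_{ij}\xi_j,\qquad r_j=R_j+\xi_j+B_{ji}\xi_i,
\]
where $R_i$ and $R_j$ depend only on the other patients. In the expansion of $e_ie_jr_ir_j$, a term has mean zero unless it contains both $\xi_i$ and $\xi_j$. Hence
\[
E(e_ir_i\,e_jr_j)=(1+B_{ij}B_{ji})d_id_j,\qquad \Cov(e_ir_i,e_jr_j)=B_{ij}B_{ji}d_id_j .
\]
The weight in \eqref{Q} equals $B_{ij}B_{ji}/(1+B_{ij}B_{ji})$, so each cross term is unbiased for $\Cov(u_i,u_j)$. Together with $Eu_i^2=\Var\,u_i+(\tau_i-\delta)^2$, this proves (a).

(b) Let $\delta$ be bounded with $\delta-\Delta_n=O(n^{-1/2})$. Since $\|B\|\le1/(1-h^*)$, (L) allows us to apply Lemma 1. It gives $D=e^TBe=n+O_P(\sqrt n)$, and so
\begin{equation}\label{err}
\hat\Delta^{loo}-\delta=N/(\sqrt qD)=O_P(n^{-1/2}).
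\end{equation}
The off-diagonal weights in \eqref{Q} have row sums at most $\sum_jM_{ij}^2/(m_im_j)\le1/(1-h^*)$. Thus $qQ(\delta)=r^TKr$ with $K$ as in Lemma 1(b). Replacing $\delta$ by $\hat\Delta^{loo}$ changes $r$ by a vector of norm $O_P(1)$, and hence changes $r^TKr$ by $O_P(\sqrt n)$. By part (a),
\begin{equation}\label{cons}
qQ(\hat\Delta^{loo})=\Var\,N+\|d\|^2+o_P(n).
\end{equation}
Non-degeneracy is thus equivalent to $\liminf(\Var\,N+\|d\|^2)/n>0$; note that $\Var\,N\ge\sum_i\tilde\sigma_i^2$.

Now take $\delta=\Delta_n$, so that $EN=0$. Along subsequences, the studentised statistic converges to a centred normal law whose variance is the limit of $\Var\,N/(\Var\,N+\|d\|^2)$. This is at most one, and equals one if $\|d\|^2=o(n)$.

\subsection*{Proof of Theorem 3}
Keep the same $B$ and take $\delta=\Delta$. The $d_i$ are then i.i.d.\ with mean zero, and $\Delta_n-\Delta=O_P(n^{-1/2})$. The variables $\nu_i=1+E\{Y_i(0)^4+Y_i(1)^4|\mathbf W_i\}$ are uniformly integrable, so $E\max_i\nu_i=o(n)$. Since also $\|M\mu\|\le\|\mu\|$, the bounds in (L) hold with probability tending to one. So does the event $\mathcal G=\{\max_ih_i\le h^*\}$.

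We may therefore apply Lemma 1, \eqref{err} and \eqref{cons} given the covariates. The conditional mean of $N$ is $\sum_id_i$. Write $V_W$ for its conditional variance. The main step is to show that
\begin{equation}\label{conc}
V_W/n=c_n+o_P(1)\quad\text{for a bounded non-random sequence }c_n .
\end{equation}
Given \eqref{conc}, pass to a subsequence on which $c_n\to c$ and $Ed_1^2\to c'$. The conditional characteristic function of $(N-\sum_id_i)/\sqrt n$ tends in probability to that of $N(0,c)$. The variable $\sum_id_i/\sqrt n$ is a function of the covariates and tends in law to $N(0,c')$. Hence $N/\sqrt n$ tends in law to $N(0,c+c')$. By \eqref{cons}, $qQ(\hat\Delta^{loo})/n$ tends in probability to $c+c'$, which is positive by non-degeneracy. The theorem follows from \eqref{err}.

To prove \eqref{conc}, put $\Omega=\diag(d_i^2+\sigma_i^2)$ and $\Theta=\diag(d_i)$. By \eqref{var},
\[
V_W=\|b\|^2+2\gamma d^Tb+\tr(B\Omega B^T)+\tr(B\Theta B\Theta)+\sum_i\{\tilde\sigma_i^2-\sigma_i^2+(\gamma^2-2)d_i^2\}.
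\]
The last sum obeys the law of large numbers. Let $F$ be any one of the other four terms.

Let $M^{(l)}$ be the matrix \eqref{pen} computed without patient $l$, padded with a zero row and column. Put
\[
w_i^{(l)}=1/\max(M^{(l)}_{ii},1-h^*),\qquad B^{(l)}=\diag(w_i^{(l)})M^{(l)},\qquad b^{(l)}=B^{(l)}\mu .
\]
Define $F^{(l)}$ by substituting $B^{(l)}$ and $b^{(l)}$ in $F$. It does not depend on patient $l$.

The following bounds hold on $\mathcal G$. Minimising \eqref{pen} over $y_l$ shows that $M^{(l)}=M-M_{\cdot l}M_{\cdot l}^T/m_l$. Therefore $|w_i^{(l)}-1/m_i|\le CM_{il}^2$, and
\begin{equation}\label{del}
B^{(l)}-B=\diag(w_i^{(l)}-1/m_i)M^{(l)}-B_{\cdot l}M_{\cdot l}^T/m_l .
\end{equation}
This matrix has trace norm at most $C$. For the two trace terms we deduce that $\sum_l(F-F^{(l)})^2\le Cn\max_i\nu_i$, which has expectation $o(n^2)$.

For the other two terms, \eqref{del} gives
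\[
b^{(l)}-b=x^{(l)}-b_lB_{\cdot l},\qquad |x_i^{(l)}|\le CM_{il}^2(|b_i|+|b_l|).
\]
The symmetric matrix $(M_{il}^2)$ has row sums, and hence operator norm, at most one. With $b_*=\max_i|b_i|$, it follows that for every vector $y$,
\[
\sum_l\{y^T(b^{(l)}-b)\}^2\le Cb_*^2\|y\|^2,\qquad \sum_l\|b^{(l)}-b\|^4\le Cb_*^2\|b\|^2 .
\]
Taking $y=b$ or $y=d$ gives
\[
n^{-2}\sum_l(F-F^{(l)})^2\le Cn^{-2}b_*^2(n+\|b\|^2+\|d\|^2).
\]
The same bound holds for $F=\sum_{i\in s}b_i$, where $s$ is a stratum, and we use this below. The right side tends to zero in probability. It is at most $Cn^{-1}\sum_i\nu_i$, which is uniformly integrable, so its expectation on $\mathcal G$ tends to zero.

In every case, $|F|/n\le R$ with probability tending to one, for some constant $R$. Let $\psi$ denote truncation to $[-R,R]$, and let $F^*$ equal $\psi(F/n)$ on $\mathcal G$ and zero elsewhere. Comparing $F^*$ with $\psi(F^{(l)}/n)$ in the Efron--Stein inequality gives
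\[
\Var\,F^*\le nR^2P(\mathcal G^c)+n^{-2}E\Big\{1_{\mathcal G}\sum_l(F-F^{(l)})^2\Big\}\to0 .
\]
Thus $F/n=EF^*+o_P(1)$, which proves \eqref{conc}.

\subsection*{Proof of Theorem 4}
Under $P_{\beta,\tau}$ we have $M\mu=0$, and the law of the leave-one-out interval does not depend on $\beta$. Theorem 2(b) applies along every sequence with $\max_i|\tau_i|\le1$, so the interval is valid. When $\tau=0$ and $\delta=0$, \eqref{var} gives $\Var\,N=\sigma^2\sum_{i,j}B_{ij}^2=\sigma^2\sum_i1/m_i$. The stated length follows from \eqref{cons}.

For the lower bound, put $w_i=1/m_i$ and consider $\tau_i=t\sqrt{v_n}\,nw_i/\sum_jw_j$ for real $t$. Then $\Delta_n=t\sqrt{v_n}$, and $\max_i|\tau_i|\to0$ for fixed $t$. Also
\[
E(Y|A)=X\beta+t\sigma x,\qquad x_i=e_iw_i\Big/\Big(\sum_jw_j\Big)^{1/2}.
\]
Draw $X\beta$ from $N(0,n\sigma^2(I-M))$, and call the resulting law of the data $P_t$. Given $A$, this is a normal shift model in $t$, with information
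\[
\mathcal I_n=x^T\{M+(I-M)/(n+1)\}x .
\]
Now $\|x\|\le C$ and $E(x^TMx)=\sum_iw_i^2m_i/\sum_iw_i=1$, while $\Var(x^TMx)=O(1/n)$ by Lemma 1(a). Hence $\mathcal I_n\to1$ in probability, and each $P_t$ is contiguous to $P_0$.

Suppose a valid sequence satisfied the length bound, and let $E_t$ be the event that $t\sqrt{v_n}\in I_n$ and $|I_n|\le2z'\sqrt{v_n}$. By validity and contiguity, $\liminf P_t(E_t)\ge1-\alpha$ for every $t$. Give $t$ a $N(0,R)$ prior. Its posterior is normal with precision $\mathcal I_n+1/R$, so an interval of length $2z'$ has posterior probability at most $2\Phi(z'\sqrt{\mathcal I_n+1/R})-1$. Averaging over $t$ and applying Fatou's lemma gives
\[
1-\alpha\le2\Phi\big(z'\sqrt{1+1/R}\big)-1 .
\]
Letting $R\to\infty$ contradicts $z'<z$.

\subsection*{Proof of Theorem 5}
(a) First take the covariates and the counts $n_{s1}$ as fixed. We write $E_{st}$ for expectation under (S). Unmarked moments refer to simple randomisation.

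Let $J$ be a set of patients whose part $J_s$ in stratum $s$ satisfies $|J_s|/n_s\to\epsilon\in(0,1)$, and put $S_s=\sum_{i\in s\setminus J}e_i$. Scheme (S) is simple randomisation conditioned on the counts. The data outside $J$ therefore have likelihood ratio
\begin{equation}\label{lr}
L_J=\prod_s\frac{P\{\mathrm{Bin}(|J_s|,\pi)=n_{s1}-\sum_{i\in s\setminus J}A_i\}}{P\{\mathrm{Bin}(n_s,\pi)=n_{s1}\}}=\prod_s\epsilon^{-1/2}e^{-S_s^2/(2\epsilon n_s)}+o(1)
\end{equation}
relative to simple randomisation. The error is uniform in the assignments, by the local limit theorem for the binomial distribution.

We claim that if $F$ is a sum of terms, each depending on at most four patients, then
\begin{equation}\label{transfer}
E_{st}F^2\le C\,EF^2 .
\end{equation}
Colour the patients with eight colours, as evenly as possible in each stratum. Group the terms of the Hoeffding decomposition of $F$ by the set of colours they involve. This writes $F$ as a sum of at most $2^8$ orthogonal pieces, each of which avoids at least four colours. By \eqref{lr} with $\epsilon=1/2$, the second moment of each piece increases by at most a constant factor under (S). Cauchy--Schwarz now gives \eqref{transfer}.

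Take $B$ and $\delta$ as in the proof of Theorem 1 or 2, and let $\bar a_s=O(1)$ be the mean of $a_i$ in stratum $s$. Put
\[
N^\circ=N-EN-\sum_s\bar a_s\sum_{i\in s}e_i .
\]
Under (S), $N^\circ=N-EN+o(\sqrt n)$. Since $\Cov(N,e_i)=a_i$,
\[
V^{st}:=\Var\,N^\circ=\Var\,N-\sum_sn_s\bar a_s^2 .
\]
We show that $N^\circ/\sqrt n$ has the same normal approximation under both schemes.

The variable $N^\circ$ has the form \eqref{hoef}, with $b_i$ replaced by $b_i-\bar a_s$. Let $N_J$ be the sum of its terms which involve a patient in $J$, and put $N'=N^\circ-N_J$. If each $J_s$ is a random subset of size $\lfloor\epsilon n_s\rfloor$, then $\Var\,N_J$ averages at most $2\epsilon V^{st}$, and $\{\sum_{i\in J_s}(a_i-\bar a_s)\}^2$ averages $O(n)$. By Markov's inequality we can fix $J$ such that
\[
\Var\,N_J\le C\epsilon n,\qquad \Cov(N',S_s)=-\sum_{i\in J_s}(a_i-\bar a_s)=O(\sqrt n).
\]
Every linear combination of $N'$ and the $S_s$ has the form \eqref{hoef}. By Lemma 1(a), after division by $\sqrt n$ these variables are asymptotically jointly normal along subsequences, with $N'$ asymptotically independent of the $S_s$. From \eqref{lr} and $EL_J=1$,
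\[
E_{st}e^{\mathrm itN'/\sqrt n}=E\big(e^{\mathrm itN'/\sqrt n}L_J\big)=Ee^{\mathrm itN'/\sqrt n}+o(1).
\]
By \eqref{transfer}, replacing $N'$ with $N^\circ$ changes either side by at most $C|t|\sqrt\epsilon$, where $C$ does not depend on $\epsilon$. Letting $\epsilon\to0$ shows that the normal approximation in Lemma 1(a) holds for $N-EN$ under (S), with variance $V^{st}$.

Applying \eqref{transfer} to the centred statistics shows that the approximations for $e^TMe$, $RSS$, $D$ and $Q$ also persist under (S). This proves the assertion about Theorem 1.

For the correction in $Q^{st}$, we have
\[
q\sum_{i\in s}Z_iu_i(\delta)=\sum_{i\in s}e_i^2r_i=\sum_{i\in s}r_i+\gamma\sum_{i\in s}e_ir_i ,
\]
with mean $n_s\bar a_s$. The first sum on the right has variance at most $\|B^T1_s\|^2\max_iE\xi_i^2=o(n^2)$, where $1_s$ is the stratum indicator. The second has variance $O(n)$ by Lemma 1(a). Substituting $\hat\Delta^{loo}$ for $\delta$ changes the total by $O_P(\sqrt n)$. By \eqref{transfer} and \eqref{cons}, under (S),
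\[
qQ^{st}(\hat\Delta^{loo})=V^{st}+\|d\|^2+o_P(n).
\]
The proof of Theorem 2(b) now applies with $V^{st}$ in place of $\Var\,N$, and $V^{st}\ge\sum_i\tilde\sigma_i^2$ still holds.

In the setting of Theorem 3, patients are exchangeable within strata given the labels and assignments, and our statistics are symmetric in the patients. We may therefore take the treated subsets to be uniformly random given their sizes, and condition on those sizes. The proof of \eqref{conc} also covers $n^{-1}\sum_{i\in s}b_i$, so \eqref{conc} holds for $V^{st}$. The rest of that proof is unchanged.

(b) Let $B$ have block rows $M_{gg}^{-1}M_{g\cdot}$. Then $r_g$ is the vector of errors in predicting $Y-\delta A$ on block $g$ from the other blocks, and $u_g=Z_g^Tr_g$. Let $r_g^{(g')}$ be the corresponding vector when $g'$ is also left out. Minimising \eqref{pen} over the coordinates in $g\cup g'$ gives
\begin{equation}\label{two}
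M_{gg}r_g^{(g')}+M_{gg'}r_{g'}^{(g)}=M_{gg}r_g ,
\end{equation}
together with the same equation with $g$ and $g'$ exchanged. Thus
\[
x_{gg'}:=u_g-u_g^{(g')}=Z_g^TB_{gg'}r_{g'}^{(g)} .
\]
Condition on all other blocks. Then $u_g^{(g')}$ and $u_{g'}^{(g)}$ are independent, and $u_g^{(g')}$ has mean $\sum_{i\in g}(\tau_i-\delta)=Eu_g$. The product $x_{gg'}u_{g'}^{(g)}$ depends on block $g$ only through the factor $Z_g$, so it has mean zero, as does $x_{g'g}u_g^{(g')}$. Hence $\Cov(u_g,u_{g'})=E(x_{gg'}x_{g'g})$, which proves the identity.

By (B) and (L), $B$ and $b$ satisfy the conditions of Lemma 1. By (B) and \eqref{two}, $x_{gg'}x_{g'g}$ is a quadratic form in $(r_g,r_{g'})$ whose matrix depends only on the assignments in those blocks. That matrix has norm at most $C\sum_{i\in g,j\in g'}M_{ij}^2$, and these bounds have bounded row sums. So Lemma 1(b) applies to $Q^{bl}$. Since $B_{gg}=I$, we again have $ED=n$ and $\Var\,N\ge E\,\Var(N|A)\ge\sum_i\tilde\sigma_i^2$. The proof of Theorem 2(b) now goes through with $\sum_g(\sum_{i\in g}d_i)^2$, which is at most $C\|d\|^2$, in place of $\|d\|^2$.

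\end{document}
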